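\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tav}{T_{\mathrm{av}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Coupling Proof that Averaged Annealed Langevin Dynamics Reaches the Algorithmic Threshold for Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das and Schramm recently studied spherical Langevin dynamics that is run at high temperature and then restarted, at constant temperature, from a time average of its trajectory. They proved that it solves order-$k$ tensor PCA in dimension $N$ once the signal-to-noise ratio exceeds a large multiple of $N^{(k-2)/4}$. We give a short, self-contained proof of their theorem, for both of their algorithms and with slightly stronger conclusions. The hardest part of the original argument is a change of measure between the dynamics with and without the signal. We replace it by a pathwise comparison: when the two are driven by the same Brownian motion, their distance is bounded by a constant times the correlation that the signal has supplied. The time averages are analyzed by an induction on the degree of a polynomial.
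\end{abstract}

\tableofcontents

\paragraph{Statement on AI Usage.}
The arguments and text of this paper were produced by Claude, an AI model. Ideas taken from earlier work are credited in the text.

\section{Introduction}

Tensor principal components analysis (tensor PCA), introduced by Richard and Montanari~\cite{RM}, asks us to locate a rank-one spike hidden in a Gaussian tensor. This paper gives a short proof of the theorem of Das and Schramm~\cite{DS2} on how well Langevin dynamics performs this task.

To state the model, fix $k\ge3$ and let $\theta$ be an unknown point of the unit sphere $\Sph\subset\R^N$. The data is
\[
  Y=\lambda\sqrt N\,\theta^{\otimes k}+G,
\]
where $G$ is obtained by symmetrizing a tensor of independent standard Gaussians. An estimator $\widehat x\in\Sph$ achieves \emph{strong recovery} if $\ip{\widehat x}{\theta}=1-o(1)$, up to sign when $k$ is even.

Spectral and sum-of-squares methods~\cite{RM,HSS,HSSS} work in polynomial time down to the \emph{algorithmic threshold} $\lambda_{\mathrm{ALG}}\asymp N^{(k-2)/4}$, in some cases up to logarithms. For Langevin dynamics at a fixed temperature from a random start, the guarantee of Ben Arous, Gheissari, and Jagannath~\cite{BGJ} needs $\lambda$ to exceed the much larger scale $N^{(k-2)/2}$. Biroli, Cammarota, and Ricci-Tersenghi~\cite{BCR} argued heuristically that averaging the gradient closes this gap. Wei, Damian, and Lee~\cite{WDL} showed that time averages of high temperature Langevin dynamics estimate $\theta$ when $\lambda\gtrsim\lambda_{\mathrm{ALG}}$ for even $k$, and when $\lambda\gtrsim N^{(k-1)/4}$ for odd $k$. In the odd case they reach $\lambda_{\mathrm{ALG}}$ by appending online stochastic gradient descent, which draws further samples. Das and Schramm reached $\lambda_{\mathrm{ALG}}$ with two runs of one local chain on one tensor, treating Glauber dynamics in~\cite{DS1} and Langevin dynamics in~\cite{DS2}.

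The main obstacle in~\cite{DS2} arises for odd $k$. The second run then starts near the equator, at correlation about $N^{-1/4}$, from a point that depends on $G$. To show that the noise cannot trap it, Das and Schramm develop a \emph{reverse planting} argument. It combines Gaussian conditioning, a random gauge transformation, a coupling by random rotations, Girsanov's theorem, and a contiguity estimate at stopping times. This leads to the question addressed here:

\begin{center}
\emph{Can the escape from the equator be read off the equation of motion,\\ without a change of measure?}
\end{center}

\subsection{Our Results}

We show that it can. Let
\begin{equation}\label{eq:h}
  h(x)\doteq N^{-1/2}\ip{Y}{x^{\otimes k}}=\lambda\ip{\theta}{x}^k+h_0(x),
  \qquad
  \E[h_0(x)h_0(y)]=\frac{\ip{x}{y}^k}{N}.
\end{equation}
Langevin dynamics on $\Sph$ at inverse temperature $\beta$ is the solution of
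\begin{equation}\label{eq:sde}
  dx_t=\Bigl(\beta\,Q_{x_t}\nabla h(x_t)-\frac{N-1}{2N}x_t\Bigr)dt+\frac1{\sqrt N}Q_{x_t}\,dB_t,
  \qquad Q_x\doteq I-xx^\top,
\end{equation}
where $B$ is a standard Brownian motion in $\R^N$. The process in~\cite{DS2} is $X_t=\sqrt N x_t$ and its Hamiltonian is $H(\sqrt Nx)=Nh(x)$, so time and temperature have the same meaning here as there.

The two algorithms of~\cite{DS2} share their \emph{first phase}. It runs \eqref{eq:sde} at inverse temperature $\beta_0$ from a uniform start, producing $(\tilde x_t)_{t\le\Tav}$. We write
\[
  \overline{f}\doteq\frac1{\Tav}\int_0^{\Tav}f(\tilde x_t)\,dt
\]
for the ergodic average of a function $f$. The \emph{second phase} $(x_t)_{t\ge0}$ runs \eqref{eq:sde} at a constant inverse temperature $\beta$, with a fresh Brownian motion. The algorithms differ only in the choice of $x_0$.

\begin{algo}[Ergodic average]\label{alg:1}
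Take $x_0=\overline{x}/\norm{\overline x}$.
\end{algo}

\begin{algo}[Augmented second moment]\label{alg:2}
Let $(v,a)\in\R^N\times\R$, with $a\ge0$, be a top unit eigenvector of the ergodic average of $(\sqrt Nx,1)^{\otimes2}$. Take $x_0=v/\norm v$.
\end{algo}

If the vector to be normalized is zero, $x_0$ is arbitrary.

\begin{theorem}[Informal]\label{thm:informal}
Suppose that $\lambda\ge C_{\beta,k}N^{(k-2)/4}$, and that $1/(\beta_0\lambda)$ and $\Tav$ are suitable powers of $N$. Then Algorithm~\ref{alg:1} for odd $k$, and Algorithm~\ref{alg:2} for all $k\ge3$, achieve strong recovery at every time $t\in[2,e^{c\sqrt N}]$ of the second phase, except with probability $e^{-c\sqrt N}$.
\end{theorem}

The formal version is Theorem~\ref{thm:main}. It contains both main theorems of~\cite{DS2} with their original parameters, as we check in Remark~\ref{rem:compare}.

\begin{remark}
None of the ingredients of reverse planting listed above appears in our proof. We also do without the Green operator, the Bakry--\'Emery estimate, the Sobolev norm calculus for spin glasses, and the division into two ranges of $\lambda$. The outside inputs are textbook stochastic calculus, basic calculus on the sphere, and the size of a net. We make no claim about the Glauber dynamics of~\cite{DS1}.
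\end{remark}

\subsection*{Organization}

Section~\ref{sec:sketch} outlines the argument, and Section~\ref{sec:prelim} proves two standard lemmas. Section~\ref{sec:harmonic} identifies the quantities that the first phase estimates. Section~\ref{sec:ergodic} shows that it estimates them well enough to give a warm start. Section~\ref{sec:recovery} treats the second phase and proves the main theorem.

\section{Proof Sketch}\label{sec:sketch}

We begin by separating the signal from the rest of the drift. Put
\[
  m_t\doteq\ip{\theta}{x_t},\qquad
  g(m)\doteq\beta k\lambda\,m^{k-1},\qquad
  b(x)\doteq\beta\bigl(\nabla h_0(x)-kh_0(x)x\bigr)-\frac{N-1}{2N}x .
\]
By Euler's identity $\ip{x}{\nabla h_0(x)}=kh_0(x)$, the second phase satisfies exactly
\begin{align}
  dx_t&=\bigl(g(m_t)\,Q_{x_t}\theta+b(x_t)\bigr)dt+N^{-1/2}Q_{x_t}\,dB_t,\label{eq:x}\\
  dm_t&=\bigl(g(m_t)(1-m_t^2)+\ip{\theta}{b(x_t)}\bigr)dt+dM_t,
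  \qquad M_t\doteq N^{-1/2}\int_0^t\ip{Q_{x_s}\theta}{dB_s}.\label{eq:m}
\end{align}
The field $b$ does not involve $\theta$, and it is typically bounded and Lipschitz with constants free of $N$. Once $m_t\ge1/2$, the signal term is of order $\lambda$ and recovery follows easily. For even $k$ the first phase already gives $|m_0|\ge1/2$. The difficult case is odd $k$, where $m_0$ may be of order $N^{-1/4}$ and $g(m_0)$ is far below the worst-case size of $\ip{\theta}{b}$.

\subsection{Controlling the Disorder via Coupling}

For odd $k$, the point $x_0$ is close to the direction of $\theta+\zeta$, where $\zeta$ is an isotropic Gaussian vector determined by $h_0$. Start a \emph{null trajectory} $z_t$ at $\zeta/\norm\zeta$, and let it follow \eqref{eq:x} with the same $b$ and the same $B$, but with $g=0$. Nothing in its definition singles out $\theta$, so $\ip{\theta}{b(z_t)}$ is of order $N^{-1/2}$.

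Now consider
\[
  J_t\doteq m_0+\int_0^tg(m_s)\,ds,
\]
the correlation that the signal has supplied up to time $t$. The two trajectories start at distance $O(m_0)$, and their drift fields differ only by the signal term. Hence $\norm{x_t-z_t}=O(J_t)$ for bounded times. It follows that the disorder can have removed only $O(tJ_t)$ from the correlation. Up to a small constant time we therefore have $m_t\ge J_t/2$, and so $J_t'\ge g(J_t/2)$. This inequality forces a blow-up by time $O(1/(\lambda m_0^{k-2}))$, which is as small as we like when $\lambda$ is a large multiple of $\lambda_{\mathrm{ALG}}$.

Several ingredients here come from earlier work. The blow-up comparison, and the use of rotation invariance for the dynamics without signal, go back to~\cite{BGJ}. The null trajectory from $\zeta/\norm\zeta$ and the smallness of its drift along $\theta$ are from~\cite[Sections~2.4 and~6.4]{DS2}, where two null trajectories are also compared by Gr\"onwall's inequality. Wei, Damian, and Lee~\cite{WDL} drive high temperature Langevin dynamics and spherical Brownian motion with common noise, and use that $Q_x-Q_z$ has small Frobenius norm. Auxiliary trajectories are also a standard tool in nonconvex estimation~\cite{CCFM}. Our step is to couple the planted trajectory directly to the null one, and to measure their distance by the same quantity $J_t$ that drives the correlation.

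\subsection{Ergodic Averages via Induction on the Degree}

Applied to a homogeneous polynomial $p$, It\^o's formula expresses $\overline p$ through $\overline{\Delta p}$, up to a small error. The uniform measure satisfies the same relation exactly. Since $\Delta$ lowers the degree, $\overline p$ is close to the uniform mean of $p$ by induction. One more use of the same formula gives the first-order correction in $\beta_0$, which carries the signal. This induction takes the place of the Poisson equation and the curvature bounds used in~\cite{DS2,WDL}.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\pi$ for the uniform probability measure on $\Sph$. Set $\nu\doteq(k-1)/2$ for Algorithm~\ref{alg:1}, which we use only for odd $k$, and $\nu\doteq k/2$ for Algorithm~\ref{alg:2}. Our standing assumptions are
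\begin{equation}\label{eq:assume}
  \lambda\ge C_0N^{(k-2)/4},
  \qquad
  \beta_0\lambda+\frac{1}{\beta_0\lambda\sqrt{\Tav}}\le c_0N^{-\nu}.
\end{equation}
Here $c_0=c_0(k)\le1$ is small, $C_0=C_0(\beta,k)$ is large, and $N$ is large in terms of $\beta$ and $k$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $k$ and on the degrees of the polynomials involved. An event holds \emph{with high probability} if it fails with probability at most $e^{-c\sqrt N}$ for some $c=c(\beta,k)>0$.

For a random element $\xi$ of a normed space, let $\norm{\xi}_{L^N}\doteq(\E\norm\xi^N)^{1/N}$. The exponent is the dimension, which makes union bounds over nets automatic. A centered Gaussian variable of variance $\sigma^2$ has $L^N$ norm at most $\sigma\sqrt N$, and Markov's inequality gives
\begin{equation}\label{eq:markov}
  \Prb\bigl[\norm\xi>e\norm\xi_{L^N}\bigr]\le e^{-N}.
\end{equation}

\subsection{Polynomials on the Sphere}

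A \emph{form} is a homogeneous polynomial $p$ on $\R^N$, with norm $\norm p_\infty\doteq\max_{\Sph}|p|$. It is \emph{harmonic} if $\Delta p=0$, where $\Delta$ is the Euclidean Laplacian. If $p$ has degree $j$, its spherical Laplacian is $\Delta p-\Lambda_jp$, where $\Lambda_j\doteq j(N+j-2)$. Integration by parts on $\Sph$ therefore reads
\begin{equation}\label{eq:ibp}
  \E_\pi\ip{Q_x\nabla u}{Q_x\nabla p}=\E_\pi\bigl[u\,(\Lambda_jp-\Delta p)\bigr]
  \qquad\text{for smooth }u.
\end{equation}
For $w\in\Sph$, the moments $\mu_\ell\doteq\E_\pi\ip{w}{x}^\ell$ vanish for odd $\ell$, and
\begin{equation}\label{eq:moments}
  \mu_{2n}=\frac{1\cdot3\cdots(2n-1)}{N(N+2)\cdots(N+2n-2)}\le\Bigl(\frac{2n}{N}\Bigr)^n .
\end{equation}

\begin{lemma}[Derivatives and suprema of forms]\label{lem:forms}
Let $p$ be a form of degree $j\ge1$.
\begin{enumerate}
\item[(a)] On the unit ball, $\norm{\nabla p}+\norm{\nabla^2p}\lesssim\norm p_\infty$. In particular, $\norm{\Delta p}_\infty\lesssim N\norm p_\infty$.
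\item[(b)] If $p$ is random, then $(\E\norm p_\infty^N)^{1/N}\lesssim\sup_{w\in\Sph}\norm{p(w)}_{L^N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p(x)=P(x,\dots,x)$ with $P$ symmetric and $j$-linear. For independent uniform signs $\epsilon_i$, polarization gives
\[
  P(v_1,\dots,v_j)=\frac1{j!}\,\E_\epsilon\Bigl[\epsilon_1\cdots\epsilon_j\,p\Bigl(\sum_i\epsilon_iv_i\Bigr)\Bigr].
\]
So $|P|\le j^j\norm p_\infty/j!$ on unit vectors, and (a) follows by differentiating $P(x,\dots,x)$. By (a), there is $r=r(j)\in(0,1)$ such that $\norm p_\infty\le2\max_{\mathcal N}|p|$ for every $r$-net $\mathcal N$ of $\Sph$. There is such a net with at most $(3/r)^N$ points~\cite[Corollary~4.2.13]{V}. Hence $\E\norm p_\infty^N\le(6/r)^N\sup_w\E|p(w)|^N$.
\end{proof}

Part (b) applies to a random vector ($j=1$) or symmetric matrix ($j=2$) $\xi$, because $\norm\xi$ is the norm of the form $w\mapsto\ip{\xi}{w^{\otimes j}}$. It also applies to $h_0$, whose values on $\Sph$ have variance $1/N$. By \eqref{eq:markov}, there is thus a constant $K=K(k)$ for which
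\[
  \cE\doteq\{\norm{h_0}_\infty\le K\}
\]
has probability at least $1-e^{-N}$. By part (a), there is $L=L(\beta,k)\ge1$ such that on $\cE$,
\begin{equation}\label{eq:regular}
  \norm h_\infty\le2\lambda,\qquad \norm{b(x)}\le L,\qquad \norm{b(x)-b(y)}\le L\norm{x-y}\qquad(x,y\in\Sph).
\end{equation}

\subsection{Stochastic Calculus}

Equation \eqref{eq:sde} has a unique strong solution, and this solution stays on $\Sph$. In each phase, the disorder and the starting point are independent of the driving Brownian motion, and we include them in the initial $\sigma$-field.

All our martingales are handled by one dimension-free bound. Such bounds are classical~\cite{KS}, and we include a proof by the $\cosh$ method of Pinelis~\cite{P}.

\begin{lemma}[Martingale concentration]\label{lem:mart}
Let $Z_t=\int_0^t\sigma_s\,dB_s$ take values in $\R^n$, where the matrices $\sigma_s$ have Frobenius norm at most $S$. For all $T,r>0$,
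\[
  \Prb\Bigl[\sup_{t\le T}\norm{Z_t}\ge r\Bigr]\le2\exp\Bigl(-\frac{r^2}{2S^2T}\Bigr),
  \qquad\text{and hence}\qquad
  \norm{Z_T}_{L^N}\lesssim S\sqrt{NT}.
\]
\end{lemma}

\begin{proof}
For $a>0$, the function $\phi(y)=\cosh(a\norm y)$ is smooth. Its Hessian has eigenvalues $a^2\phi(y)$ and $a\sinh(a\norm y)/\norm y\le a^2\phi(y)$. By It\^o's formula, $e^{-a^2S^2t/2}\phi(Z_t)$ is a nonnegative supermartingale. The maximal inequality bounds the probability by $e^{a^2S^2T/2}/\cosh(ar)$. Take $a=r/(S^2T)$, and integrate the tail to get the moment bound.
\end{proof}

\section{Low-Degree Components of the Hamiltonian}\label{sec:harmonic}

The first phase estimates the inner products of $h$ with
\[
  F_1(x)\doteq\sqrt N\,x,\qquad F_2(x)\doteq Nxx^\top-\norm x^2I .
\]
For $w\in\Sph$, the form $f=\ip{F_j}{w^{\otimes j}}$ is harmonic of degree $j$. It satisfies $\norm f_\infty\le N^{j/2}$ and, by \eqref{eq:moments}, $\E_\pi[f^2]\asymp1$. The next lemma is the decomposition of~\cite[Section~4]{DS2}, proved for both parities at once.

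\begin{lemma}[Signal-noise decomposition]\label{lem:snr}
Let $j\in\{1,2\}$ have the parity of $k$. There is a deterministic $\alpha\asymp\lambda N^{-k/2}$ such that, with $\zeta\doteq\alpha^{-1}\E_\pi[F_jh_0]$,
\[
  \frac1\alpha\bigl(\E_\pi[F_1h],\ \E_\pi[F_2h]\bigr)=
  \begin{cases}
    (\theta+\zeta,\ 0), & k\text{ odd},\\
    (0,\ \theta\theta^\top-I/N+\zeta), & k\text{ even}.
  \end{cases}
\]
Moreover, $\zeta\ne0$ almost surely, and with high probability
\begin{equation}\label{eq:zeta}
  |\ip\theta\zeta|\le\tfrac14\ \text{ and }\ \norm\zeta\le\tfrac14N^{1/4}\quad(k\text{ odd}),
  \qquad\qquad
  \norm\zeta\le\tfrac1{20}\quad(k\text{ even}).
\end{equation}
\end{lemma}

\begin{proof}
The component of the other parity vanishes by the symmetry $x\mapsto-x$. For $y\in\Sph$, the quantity $\E_\pi[F_j(x)\ip yx^k]$ is invariant under all orthogonal maps fixing $y$, and it is traceless if $j=2$. It is therefore a multiple of $F_j(y)$, which is a case of the Funk--Hecke formula:
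\begin{equation}\label{eq:funk}
  \E_\pi\bigl[F_j(x)\ip yx^k\bigr]=\gamma F_j(y).
\end{equation}
Pairing both sides with $y^{\otimes j}$ and using \eqref{eq:moments}, we find
\[
  \gamma=\mu_{k+1}\quad(j=1),\qquad\qquad
  \gamma=\frac{N\mu_{k+2}-\mu_k}{N-1}=\frac{k\mu_k}{N+k}\quad(j=2).
\]
In both cases $\gamma\asymp N^{-(k+j)/2}$. Taking $y=\theta$ gives the decomposition, with $\alpha\doteq\lambda\gamma N^{j/2}$.

Now let $w\in\Sph$ and $f=\ip{F_j}{w^{\otimes j}}$. By \eqref{eq:h} and \eqref{eq:funk}, the centered Gaussian $\ip\zeta{w^{\otimes j}}$ has variance
\[
  \frac{\E_{x,y\sim\pi}\bigl[f(x)f(y)\ip xy^k\bigr]}{N\alpha^2}
  =\frac{\gamma\,\E_\pi[f^2]}{N\alpha^2}
  \asymp\frac{N^{(k-2)/2}}{\lambda^2}\,N^{-j/2}
  \le C_0^{-2}N^{-j/2}.
\]
This variance is positive, so $\zeta\ne0$ almost surely. For $j=1$, a Gaussian tail bound gives $|\ip\theta\zeta|\le1/4$ with high probability. Lemma~\ref{lem:forms}(b) gives $\norm\zeta_{L^N}\lesssim C_0^{-1}N^{1/2-j/4}$, so the other two bounds follow from \eqref{eq:markov} when $C_0$ is large.
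\end{proof}

\section{Ergodic Averages and the Warm Start}\label{sec:ergodic}

This section proves the following guarantee, which is all that we need from the first phase. For odd $k$, set $z_0\doteq\zeta/\norm\zeta$.

\begin{theorem}[Warm start]\label{thm:warm}
Under \eqref{eq:assume}, the following hold with high probability.
\begin{enumerate}
\item If $k$ is odd, then $m_0\ge N^{-1/4}$ and $\norm{x_0-z_0}\le5m_0$, for either algorithm.
\item If $k$ is even, then $|m_0|\ge1/2$ for Algorithm~\ref{alg:2}.
\end{enumerate}
\end{theorem}

\subsection{Time Averages of Polynomials}

Write $\varepsilon\doteq\beta_0\lambda$ and $T\doteq\Tav$ throughout this section. By \eqref{eq:assume}, $\varepsilon\le1\le T$.

\begin{lemma}[Linear response]\label{lem:response}
Fix a realization of $h$ in $\cE$. For every harmonic form $f$ of degree $1$ or $2$,
\[
  \bigl\lVert\overline f-2N\beta_0\,\E_\pi[fh]\bigr\rVert_{L^N}\lesssim\bigl(\varepsilon^2+T^{-1/2}\bigr)\norm f_\infty .
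\]
\end{lemma}

\begin{proof}
Let $p$ be any form of degree $j\ge1$, and define
\[
  \Gamma p\doteq\norm x^2\ip{\nabla h}{\nabla p}-jk\,hp .
\]
This is a form of degree $j+k$, and it equals $\ip{Q_x\nabla h}{Q_x\nabla p}$ on $\Sph$. By Lemma~\ref{lem:forms}(a) and \eqref{eq:regular}, $\norm{\Gamma p}_\infty\lesssim\lambda\norm p_\infty$. It\^o's formula gives
\[
  \frac{\overline{\Delta p}-\Lambda_j\overline p}{2N}+\beta_0\overline{\Gamma p}
  =\frac1T\Bigl(p(\tilde x_T)-p(\tilde x_0)-\frac1{\sqrt N}\int_0^T\ip{Q_{\tilde x_t}\nabla p(\tilde x_t)}{d\widetilde B_t}\Bigr),
\]
where $\widetilde B$ drives the first phase. By Lemmas~\ref{lem:forms}(a) and~\ref{lem:mart}, the right side has $L^N$ norm $\lesssim T^{-1/2}\norm p_\infty$. Since $\Lambda_j\asymp N$,
\begin{equation}\label{eq:recursion}
  \Bigl\lVert\overline p-\frac{1}{\Lambda_j}\overline{\Delta p}-\frac{2N\beta_0}{\Lambda_j}\overline{\Gamma p}\Bigr\rVert_{L^N}\lesssim T^{-1/2}\norm p_\infty .
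\end{equation}

We claim that every form $p$ satisfies
\begin{equation}\label{eq:zeroth}
  \norm{\overline p-\E_\pi[p]}_{L^N}\lesssim\bigl(\varepsilon+T^{-1/2}\bigr)\norm p_\infty .
\end{equation}
This is trivial for constants. For $j\ge1$, put $p'\doteq\Delta p/\Lambda_j$. This form has lower degree, it satisfies $\norm{p'}_\infty\lesssim\norm p_\infty$, and $\E_\pi[p']=\E_\pi[p]$ by \eqref{eq:ibp} with $u=1$. By \eqref{eq:recursion} and the bound on $\Gamma p$, we have $\norm{\overline p-\overline{p'}}_{L^N}\lesssim(\varepsilon+T^{-1/2})\norm p_\infty$. So \eqref{eq:zeroth} follows by induction on $j$.

Finally, take $p=f$ in \eqref{eq:recursion}, so that the Laplacian term vanishes. By \eqref{eq:zeroth}, replacing $\overline{\Gamma f}$ with $\E_\pi[\Gamma f]$ adds an error $\lesssim\varepsilon(\varepsilon+T^{-1/2})\norm f_\infty$. By \eqref{eq:ibp} with $u=h$, we have $\E_\pi[\Gamma f]=\Lambda_j\E_\pi[fh]$, and the lemma follows.
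\end{proof}

\subsection{Proof of Theorem~\ref{thm:warm}}

\begin{proof}
For both $j=1$ and $j=2$, define the rescaled averages and their errors
\[
  U_j\doteq\frac{\overline{F_j}}{2N\beta_0\alpha},\qquad r_j\doteq U_j-\frac1\alpha\E_\pi[F_jh].
\]
Condition on $h$ in $\cE$. Apply Lemma~\ref{lem:response} to each $\ip{F_j}{w^{\otimes j}}$, and then Lemma~\ref{lem:forms}(b). Since $\beta_0\alpha\asymp\varepsilon N^{-k/2}$,
\[
  \norm{r_j}_{L^N}\lesssim\frac{N^{j/2}(\varepsilon^2+T^{-1/2})}{N\beta_0\alpha}
  \asymp N^{\frac{k+j-2}2}\Bigl(\varepsilon+\frac1{\varepsilon\sqrt T}\Bigr)
  \le c_0N^{\frac{k+j-2}2-\nu}.
\]
Choose $c_0$ small. By \eqref{eq:markov}, with high probability $\norm{r_1}\le1/20$ for either algorithm, and $\norm{r_2}\le1/20$ for Algorithm~\ref{alg:2}. We assume these bounds and \eqref{eq:zeta}. The matrix in Algorithm~\ref{alg:2} equals $I+2N\beta_0\alpha A$, where
\[
  A\doteq\begin{pmatrix}U_2&U_1\\U_1^\top&0\end{pmatrix}.
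\]
So $(v,a)$ is a top eigenvector of $A$. Let $\rho$ be its eigenvalue.

\emph{Even $k$.} By Lemma~\ref{lem:snr}, $\norm{A-(\theta,0)^{\otimes2}}\le1/N+3/20\le1/4$. Hence $\rho\ge3/4$ and $\ip\theta v^2\ge\rho-1/4\ge1/2$. As $\norm v\le1$, this gives $|m_0|\ge1/2$.

\emph{Odd $k$.} Now $U_1=\theta+\zeta+r_1$ and $U_2=r_2$. We claim that each algorithm normalizes a positive multiple of a vector
\begin{equation}\label{eq:y}
  y=\theta+\zeta+r,\qquad\norm r\le\tfrac14 .
\end{equation}
For Algorithm~\ref{alg:1}, take $y=U_1$. For Algorithm~\ref{alg:2}, note that $\norm{U_1}\ge\ip\theta{U_1}\ge1/2$. Testing $A$ on $(U_1/\norm{U_1},1)/\sqrt2$ shows that $\rho\ge\norm{U_1}-\norm{r_2}>0$. The eigenvector equation $\rho v=r_2v+aU_1$ then gives
\[
  \bigl(\norm{U_1}-2\norm{r_2}\bigr)\norm v\le a\norm{U_1},\qquad\text{so that}\qquad\norm v\le2a .
\]
Thus $a>0$, and $y\doteq\rho v/a=U_1+r_2v/a$ satisfies \eqref{eq:y}.

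By \eqref{eq:y} and \eqref{eq:zeta}, we have $\ip\theta y\ge1/2$, $\norm{y-\zeta}\le5/4$, and $\norm y\le N^{1/4}/2$. Therefore
\[
  m_0\ge\frac1{2\norm y}\ge N^{-1/4},
  \qquad
  \norm{x_0-z_0}\le\frac{\norm{y-\zeta}+\bigl|\norm\zeta-\norm y\bigr|}{\norm y}\le\frac5{2\norm y}\le5m_0 .\qedhere
\]
\end{proof}

\section{Strong Recovery at the Algorithmic Threshold}\label{sec:recovery}

We can now state the formal version of Theorem~\ref{thm:informal}. Set
\[
  q\doteq N^{-\min\{1/2,\,(k-2)/4\}},\qquad T_*\doteq e^{\sqrt N/256}.
\]

\begin{theorem}[Persistent strong recovery]\label{thm:main}
For every $k\ge3$ and $\beta>0$, there are positive constants $c_0(k)$, $C_0(\beta,k)$ and $c(\beta,k)$ such that the following holds for all large $N$. Run Algorithm~\ref{alg:1} with $k$ odd, or Algorithm~\ref{alg:2} with any $k$, with parameters satisfying \eqref{eq:assume}. Then
\[
  \Prb\Bigl[\inf_{2\le t\le T_*}|m_t|\ge1-q\Bigr]\ge1-e^{-c\sqrt N}.
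\]
For odd $k$, the absolute value can be removed.
\end{theorem}

\begin{remark}\label{rem:compare}
Theorems~6.1 and~7.1 of~\cite{DS2} concern Algorithms~\ref{alg:1} and~\ref{alg:2}, respectively. They fix $\vartheta\in(0,1)$ and $0<\eta<\min\{1/2,(k-2)/4\}$, and take $\beta_0\asymp\lambda^{-1}N^{-\nu-\vartheta}$ and $\Tav\asymp N^{4\nu+4\vartheta}$. Their conclusion is correlation at least $1-N^{-\eta}$ from a constant time up to any polynomial time, with failure probability $\exp(-cN^{\min\{1/2,\,1-2\eta\}})$. For these parameters, the left side of the second condition in \eqref{eq:assume} is of order $N^{-\nu-\vartheta}$, so the condition holds for large $N$. Since $q\le N^{-\eta}$, Theorem~\ref{thm:main} implies both results.
\end{remark}

\subsection{From Constant Correlation to Persistent Strong Recovery}

Above correlation $1/2$, the worst-case bound on $b$ is enough, as observed in~\cite{BGJ,DS2}. We use a barrier argument.

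\begin{lemma}[Boosting]\label{lem:boost}
With high probability, the following implication holds: if $m_\tau\ge1/2$ for some $\tau\le1$, then $m_t\ge1-q$ for all $t\in[2,T_*]$. For even $k$, the same is true of $-m_t$.
\end{lemma}

\begin{proof}
Since $Nq\ge\sqrt N$, Lemma~\ref{lem:mart} shows that $|M_t-M_{iq}|\le q/8$ on the interval $[iq,(i+1)q]$, except with probability $2e^{-\sqrt N/128}$. Take a union bound over the integers $0\le i\le T_*/q$ and add up the increments. With high probability,
\begin{equation}\label{eq:osc}
  |M_t-M_s|\le\frac{t-s+3q}8<\frac{t-s+q}2\qquad\text{for all }0\le s\le t\le T_* .
\end{equation}
Assume \eqref{eq:osc} and $\cE$. We have $\lambda q\ge C_0$. So whenever $1/4\le m_t\le1-q/2$, the drift in \eqref{eq:m} is at least $\beta k4^{1-k}C_0/2-L$, which exceeds $1$ for large $C_0$.

For $t\ge\tau$, let $\psi(t)\doteq\min\{(1+t-\tau)/2,\ 1-q/2\}$. It suffices to show that $m_t>\psi(t)-q/2$ on $[\tau,T_*]$. Suppose not, and let $t$ be the first time this fails. Since $m_\tau\ge\psi(\tau)$, there is a last time $s\in[\tau,t)$ with $m_s=\psi(s)$. On $[s,t]$ the correlation lies between $\psi-q/2\ge1/4$ and $\psi\le1-q/2$. Hence \eqref{eq:m} and \eqref{eq:osc} give
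\[
  m_t-m_s\ge(t-s)+M_t-M_s>\frac{t-s-q}2 .
\]
On the other hand, $m_t-m_s=\psi(t)-\psi(s)-q/2\le(t-s-q)/2$, a contradiction.

For even $k$ the function $g$ is odd. Then $-m_t$ satisfies \eqref{eq:m} with $-\theta$ and $-M$ in place of $\theta$ and $M$, and the same argument applies on the same event.
\end{proof}

\subsection{The Null Trajectory}

In this subsection and the next, $k$ is odd. With the Brownian motion $B$ of the second phase, define $z_t\in\Sph$ by
\begin{equation}\label{eq:z}
  dz_t=b(z_t)\,dt+N^{-1/2}Q_{z_t}\,dB_t,\qquad z_0=\zeta/\norm\zeta .
\end{equation}
This is Langevin dynamics for $h_0$. The noise terms of \eqref{eq:x} and \eqref{eq:z} differ by
\[
  R_t\doteq N^{-1/2}\int_0^t(Q_{x_s}-Q_{z_s})\,dB_s .
\]

\begin{lemma}[Error terms of the coupling]\label{lem:small}
Let $\delta\doteq N^{-1/4}/8$. With high probability,
\begin{equation}\label{eq:small}
  \sup_{t\le1}|M_t|\le\delta,\qquad\sup_{t\le1}\norm{R_t}\le\delta,\qquad\int_0^1|\ip\theta{b(z_t)}|\,dt\le\delta .
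\end{equation}
\end{lemma}

\begin{proof}
The matrix $Q_x-Q_z=zz^\top-xx^\top$ has Frobenius norm at most $\sqrt2$, and $\norm{Q_x\theta}\le1$. Since $N\delta^2=\sqrt N/64$, the first two bounds follow from Lemma~\ref{lem:mart}.

For the third, let $O$ be an orthogonal matrix, and replace $(h_0,B)$ with $(h_0(O^\top\cdot),OB)$. This preserves the law of the pair and the event $\cE$. It turns $\zeta=\alpha^{-1}\sqrt N\,\E_\pi[xh_0(x)]$ into $O\zeta$, and $b$ into $Ob(O^\top\cdot)$. As $OQ_z=Q_{Oz}O$, uniqueness for \eqref{eq:z} shows that it turns $z_t$ into $Oz_t$. So for each $t$, the vector $V_t\doteq\mathbf 1_{\cE}\,b(z_t)$ has a rotation invariant law, and its norm is at most $L$. By \eqref{eq:moments},
\[
  \E\ip\theta{V_t}^{2n}=\mu_{2n}\,\E\norm{V_t}^{2n}\le\Bigl(\frac{2nL^2}{N}\Bigr)^n .
\]
The inequalities of Jensen and Markov now give
\[
  \Prb\Bigl[\int_0^1|\ip\theta{V_t}|\,dt>\delta\Bigr]\le\Bigl(\frac{2nL^2}{N\delta^2}\Bigr)^n\le e^{-n}
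  \qquad\text{for }n=\Bigl\lfloor\frac{\sqrt N}{128\,eL^2}\Bigr\rfloor .
\]
Since $\Prb[\cE^c]\le e^{-N}$, the third bound follows.
\end{proof}

\subsection{Escaping the Equator via Coupling}

The next lemma replaces the reverse planting argument of~\cite[Sections~6.2--6.5]{DS2}. Its proof is deterministic.

\begin{lemma}[Escape]\label{lem:escape}
Suppose that $\cE$ and \eqref{eq:small} hold, that $m_0\ge N^{-1/4}$, and that $\norm{x_0-z_0}\le5m_0$. Then $m_\tau\ge1/2$ for some $\tau\le1$.
\end{lemma}

\begin{proof}
Define
\[
  t_0\doteq\frac1{25L},\qquad
  J_t\doteq m_0+\int_0^tg(m_s)\,ds,\qquad
  D_t\doteq\max_{s\le t}\norm{x_s-z_s}.
\]
Since $k$ is odd, $g\ge0$. So $J$ is nondecreasing and $J_t\ge m_0\ge8\delta$. Subtract \eqref{eq:z} from \eqref{eq:x}, integrate, and use \eqref{eq:regular} and \eqref{eq:small}. For $t\le t_0$,
\[
  D_t\le5m_0+\int_0^tg(m_s)\,ds+LtD_t+\delta\le6J_t+\frac{D_t}{25}.
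\]
Hence $D_t\le25J_t/4$, and
\begin{equation}\label{eq:key}
  \int_0^t|\ip\theta{b(x_s)}|\,ds\le\int_0^t|\ip\theta{b(z_s)}|\,ds+LtD_t\le\delta+\frac{J_t}4 .
\end{equation}

Let $\tau\doteq\inf\{t\ge0:|m_t|\ge1/2\}$. Before time $\tau$ we have $1-m_t^2\ge3/4$. So for $t\le\min\{\tau,t_0\}$, equations \eqref{eq:m}, \eqref{eq:small} and \eqref{eq:key} give
\begin{equation}\label{eq:half}
  m_t\ge m_0+\frac34(J_t-m_0)-\Bigl(\delta+\frac{J_t}4\Bigr)-\delta
  =\frac{J_t}2+\frac{m_0}4-2\delta\ge\frac{J_t}2 .
\end{equation}
Suppose that $\tau>t_0$. Then on $[0,t_0]$ we have $J_t'=g(m_t)\ge\beta k\lambda(J_t/2)^{k-1}$, and so $(J_t^{2-k})'\le-2^{1-k}\beta\lambda$. Integrating,
\[
  0<J_{t_0}^{2-k}\le m_0^{2-k}-2^{1-k}\beta\lambda t_0\le N^{(k-2)/4}\bigl(1-2^{1-k}\beta t_0C_0\bigr).
\]
This is impossible once $C_0\ge2^{k-1}/(\beta t_0)$. Therefore $\tau\le t_0\le1$. By \eqref{eq:half}, $m_\tau$ is positive, so $m_\tau\ge1/2$.
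\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Choose $c_0$ as in Theorem~\ref{thm:warm}, and choose $C_0$ large enough for Lemmas~\ref{lem:snr}, \ref{lem:boost} and~\ref{lem:escape}. These requirements involve only $k$, $\beta$ and $L=L(\beta,k)$.

If $k$ is even, Theorem~\ref{thm:warm} gives $|m_0|\ge1/2$ with high probability. Lemma~\ref{lem:boost}, applied with $\tau=0$ to $m_t$ or $-m_t$, then gives $|m_t|\ge1-q$ on $[2,T_*]$.

If $k$ is odd, Theorem~\ref{thm:warm} and Lemma~\ref{lem:small} show that the hypotheses of Lemma~\ref{lem:escape} hold with high probability. Thus $m_\tau\ge1/2$ for some $\tau\le1$, and Lemma~\ref{lem:boost} gives $m_t\ge1-q$ on $[2,T_*]$.

In both cases we intersected a bounded number of events of high probability. The total failure probability is therefore at most $e^{-c\sqrt N}$ for some $c=c(\beta,k)>0$.
\end{proof}

\end{document}
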